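# SHARP LIMITS ON LINE SEARCH IN DAMPED FISTA-LIKE ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The robust FISTA-like algorithm of Florea and Vorobyov lets its estimate $L_k$ of the Lipschitz constant $L_f$ fall as well as rise, so its steps can be far longer than $1/L_f$. We determine what this gains in the worst case, in unrestricted dimension, as the number of iterations $N$ grows. We consider all methods that accept estimates by FISTA's descent test and extrapolate along their last step with a coefficient in $[0,\sqrt{L_{k-1}/L_k}]$. For each large $N$, we construct one smooth convex function on which all of them have error at least $(2-o(1))L_fR^2/N^2$, where $R$ is the initial distance to a minimizer. This holds even if their parameters are chosen with full knowledge of the function, and it matches fixed step size FISTA. We also find the exact asymptotic constant of the robust algorithm for all search parameters. For the customary ones it is about $2.80$, against the published guarantee of $4$. The same constant occurs on linear programs with a quadratic penalty outside the feasible set, which Nesterov's multistep scheme solves at a geometric rate.

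***Index Terms*—** FISTA, backtracking, line search, lower bound, worst-case analysis

## 1. INTRODUCTION

Many large inverse problems take the composite form

$$\min_{x\in Q}F(x)=f(x)+\Psi(x),\tag{1}$$

where $Q\subseteq\mathbb R^n$ is closed and convex, $\Psi$ is closed and convex, and $f$ is convex with $L_f$-Lipschitz gradient on $\mathbb R^n$. The Fast Iterative Shrinkage-Thresholding Algorithm (FISTA) [1] solves (1) by applying, at extrapolated points $y$, the map

$$p_L(y)=\arg\min_{x\in Q}\Big(\langle\nabla f(y),x\rangle+\frac L2\|x-y\|^2+\Psi(x)\Big).$$

An estimate $L$ is accepted if $x=p_L(y)$ passes the descent test

$$f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\frac L2\|x-y\|^2.\tag{2}$$

The robust algorithm of [2] multiplies its estimate by $\gamma_d\in(0,1)$ before each iteration and by $\gamma_u>1$ after each rejection. Let $x^*$ be a minimizer and $R=\|x_0-x^*\|$. In terms of an accumulated weight $T_N$, the algorithm satisfies

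$$F(x_N)-F^*\le \frac{R^2}{2T_N}.\tag{3}$$

Unless the initial estimate is too large, this is at most $2\gamma_uL_fR^2/(N+1)^2$. That closed form gives no credit for estimates below $L_f$. Two questions remain: (i) whether a better search, with suitable momentum, can bring the constant below the value $2$ of fixed step size FISTA, and (ii) what the true constant of the robust algorithm is.

Earlier results answer neither question. Decreasing estimates appear in Nesterov's accelerated multistep gradient scheme (AMGS) [3] and in [4, 5]. The latter two bound the error, from above only, by averages of the estimates. The lower bound for all first-order methods has constant $1$ [6], and is attained by methods that know $L_f$ and do more than extrapolate [7, 8]. The closest results show that $2$ is sharp for FISTA with a fixed step size and standard momentum [9, 10]. Their examples have a constant gradient along the trajectory, so a line search would accept ever longer steps on them. The recent lower bounds for variable steps in [11, 12] concern gradient descent and heavy-ball schedules fixed in advance, and exclude line search.

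In this work, we answer (i) negatively for the damped methods defined in Section 2, and we settle (ii) asymptotically. The main task is to make accepted long steps useless, although the method may restart, move backward and take steps of any length. We borrow three devices: chains that activate one coordinate per iteration [13], smoothed maxima of affine functions [6, 14], and one-sided links with offsets [11, 12]. It is also well known that FISTA, unlike AMGS, queries points outside $Q$ (see [15]). We show that this can make the robust algorithm exponentially less accurate than AMGS.

## 2. DAMPED LINE SEARCH METHODS

We call a sequence a *damped run* if $x_{-1}=x_0$ and, for all $k\ge1$,

$$y_k=x_{k-1}+\beta_k(x_{k-1}-x_{k-2}),\qquad x_k=p_{L_k}(y_k),\qquad 0\le\beta_k\le\sqrt{L_{k-1}/L_k},\tag{4}$$

and $(y_k,L_k)$ passes (2). The estimates $L_k>0$ and coefficients $\beta_k$ are otherwise arbitrary, and rejected trials are free. With a fixed step size at most $1/L_f$, this allows any momentum in $[0,1]$, including adaptive restart [16].

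Define $h_k=L_k^{-1/2}$, the damping factor $b_k=\beta_kh_{k-1}/h_k\in[0,1]$, and the velocity $v_k=(x_k-x_{k-1})/h_k$. Then $y_k=x_{k-1}+h_kb_kv_{k-1}$. By [1, Lemma 2.3], an accepted step satisfies

$$F(x_k)+\frac{L_k}2\|x_k-x\|^2\le F(x)+\frac{L_k}2\|y_k-x\|^2,\quad\forall x\in Q.$$

Taking $x=x_{k-1}$ and summing gives, for $x_0\in Q$,

$$\|v_k\|^2+\sum_{s\le k}(1-b_s^2)\|v_{s-1}\|^2\le2\big(F(x_0)-F(x_k)\big).\tag{5}$$

The robust algorithm starts from $T_0=0$, $z_0=x_0$ and computes

$$\begin{aligned}L_kt_k^2&=T_k=T_{k-1}+t_k,& T_ky_k&=T_{k-1}x_{k-1}+t_kz_{k-1},\\ x_k&=p_{L_k}(y_k),& z_k&=z_{k-1}+t_kL_k(x_k-y_k).\end{aligned}$$

Here $L_k$ is the first of the values $\gamma_u^i\gamma_dL_{k-1}$, $i=0,1,\dots$, to pass (2), with $t_k>0$ and $y_k$ recomputed for each trial. These relations give

$$T_kx_k=T_{k-1}x_{k-1}+t_kz_k.\tag{6}$$

Hence the algorithm produces a damped run, with $b_1=0$ and $b_k=T_{k-2}/\sqrt{T_{k-1}T_k}$ for $k\ge2$. Since $t_k=h_k\sqrt{T_k}\le T_k$, we also have $h_k^2\le T_k$ and

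$$\frac{h_k}2\le\sqrt{T_k}-\sqrt{T_{k-1}}\le\frac{h_k}2+\frac{h_k^2}{2\sqrt{T_k}}\le h_k.\tag{7}$$

Our examples have $L_f$ slightly above $1$. Accordingly, we call step $k$ *short* if $h_k\le1$ and *long* otherwise, and set

$$H_k=\sum_{s\le k,\ s\text{ short}}h_s.$$

**Theorem 1.** *Let $\mu,\delta>0$. For every sufficiently large $N$, there are a convex function $f$ with $(1+\delta)$-Lipschitz gradient, in dimension $N^{5/4+o(1)}$, a point $x_0$ and a minimizer $x^*\ne x_0$ with the following property. Every damped run with $\Psi=0$, $Q=\mathbb R^n$ and $H_N\le\mu N$ satisfies*

$$\min_{k\le N}f(x_k)-f^*\ge(2-\delta)\frac{R^2}{(\mu N)^2}.$$

Long steps do not enter this bound at all. Since $H_N\le N$ always holds, the case $\mu=1$ answers (i).

To answer (ii), let $\rho=\log_{\gamma_u}(1/\gamma_d)$, write $\{\cdot\}$ for the fractional part, and define

$$\mu(\theta)=\lim_{N\to\infty}\frac1N\sum_{k=1}^N\gamma_u^{-\{\theta-k\rho\}/2}.$$

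For rational $\rho$, this is an average over one period. For irrational $\rho$, Weyl's equidistribution theorem gives $\mu(\theta)=2(1-\gamma_u^{-1/2})/\ln\gamma_u$. In both cases it is right-continuous in $\theta$.

**Theorem 2.** *Fix $L_f,L_0,\gamma_u,\gamma_d$ and let $\theta=\log_{\gamma_u}(L_0/L_f)$. Let $E_N$ be the supremum of $(F(x_N)-F^*)/(L_fR^2)$ for the robust algorithm, over all dimensions, problems (1), starting points and minimizers $x^*\neq x_0$. Then*

$$\lim_{N\to\infty}N^2E_N=\frac2{\mu(\theta)^2}.$$

*The limit is unchanged if only unconstrained problems with $\Psi=0$ are allowed.*

**Theorem 3.** *The limit is also unchanged if we require that $\Psi=0$, that $Q$ be a polyhedron containing $x_0$, and that $\nabla f$ be constant on $Q$. On every such problem, AMGS with the same search parameters has error at most $L_0\gamma_d^{N-1}R^2/4$.*

## 3. LOWER BOUND ANALYSIS

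We prove Theorem 1 with a function $f=\Phi+W$. The term $\Phi$ forces $m$ coordinates to be accelerated one after another, each nearly from rest. The term $W$ lines these coordinates with stiff obstacles that barely change $R$.

### 3.1. The function

Fix $\eta\in(0,1/4]$ and an integer $m$ with $(1+\eta)^{-m}\le\eta$. Let $a_j=(1+\eta)^{m+1-j}$ for $1\le j\le m+1$. For $j\le m$, set

$$d_j=a_j-a_{j+1},\qquad g_j=\frac{a_j^2}{\sqrt{d_j}},\qquad S=\sum_{j=1}^m\frac{d_j}{a_j^2}=\frac{1-(1+\eta)^{-m}}{1+\eta},$$

$$A=\frac{(1+\eta)\mu N}{\sqrt2\,S},\qquad D_j=\frac{a_jA^2}{g_j},\qquad K_j=\frac{d_jA^2}{g_j}.$$

Substitution shows that

$$\sum_jD_j^2=SA^4,\qquad\sum_j\sqrt{2K_j/g_j}=(1+\eta)\mu N.\tag{8}$$

The ratios $K_j/N^2$ do not depend on $N$. We can therefore fix $c\in(0,1)$, depending only on $\eta$ and $\mu$, so small that every term below is positive and

$$\sum_j\sqrt{\frac2{g_j+c}}\Big(\sqrt{(1-c)K_j}-N\sqrt{c/2}\Big)\ge(1+\eta/2)\mu N.\tag{9}$$

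Throughout this section, $N$ is large. All asymptotic estimates depend only on $\eta$ and $\mu$, and are uniform over damped runs.

For $u\in\mathbb R^m$, define

$$\Phi_0(u)=\max_jg_j(D_j-u_j)_++c\sum_j(D_j-u_j)_+,\qquad \Phi(u)=\min_{u'}\Big(\Phi_0(u')+\frac\eta2\|u-u'\|^2\Big).$$

Both functions are convex, nonnegative and $\Gamma$-Lipschitz, where $\Gamma=\max_jg_j+c\sqrt m$. As a Moreau envelope, $\Phi$ has an $\eta$-Lipschitz gradient and satisfies $\Phi_0-\Gamma^2/(2\eta)\le\Phi\le\Phi_0$. Moreover, $\nabla\Phi(u)\in\partial\Phi_0(u')$ for some $u'$ within distance $\Gamma/\eta$ of $u$. Hence $0\le-\partial_j\Phi\le g_j+c$, and

$$-\partial_j\Phi(u)\ge c\quad\text{if }u_j<D_j-\Gamma/\eta,\tag{10}$$

$$-\partial_j\Phi(u)\le c\quad\text{if }g_{j-1}(D_{j-1}-u_{j-1})>g_j(D_j-u_j)+2\Gamma^2/\eta.\tag{11}$$

The obstacles use the parameters in Table 1.

**Table 1.** Parameters of the obstacles

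| Symbol | Value | Description |
|---|---|---|
| $\sigma$ | $N^{3/4}$ | spacing |
| $J$ | $\lceil\max_jD_j/\sigma\rceil+1$ | number per coordinate $u_j$ |
| $M$ | $\lfloor\sqrt{\ln N}\rfloor$ | variables per obstacle |
| $\alpha$ | $(JM)^{-1/2}$ | coupling to $u_j$ |
| $\Lambda$ | $(1+\eta)/(1-\eta)^2$ | stiffness |

For each $j\le m$ and $0\le i<J$, we add a chain of variables $w_{ji1},\dots,w_{jiM}$ with residuals

$$r_{ji1}=\alpha(u_j-i\sigma)-w_{ji1},\qquad r_{jil}=\eta w_{j,i,l-1}-w_{jil},\quad 2\le l\le M.$$

With $x=(u,w)$ and $x_0=0$, set

$$W(x)=\frac\Lambda2\|r(x)_+\|^2,\qquad f(x)=\Phi(u)+W(x).$$

Let $B$ be the linear part of $r$. Its $u$-block has norm $M^{-1/2}\le\eta$, and its $w$-block is within $\eta$ of minus the identity. Thus $(1-\eta)\|\xi\|\le\|B^\top\xi\|\le(1+2\eta)\|\xi\|$ for all $\xi$. It follows that $\nabla f$ is Lipschitz with constant $\eta+\Lambda(1+2\eta)^2$, and that

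$$\|\nabla W\|^2\ge2(1+\eta)W.\tag{12}$$

The point $x^*$ with $u_j=D_j$ and $w_{jil}=\alpha\eta^{l-1}D_j$ has $f(x^*)=0$, so it is a minimizer. By (8),

$$R^2\le(1+2/M)SA^4.\tag{13}$$

Finally, $f(0)=O(N^2)$, so the left side of (5) is $O(N^2)$.

### 3.2. Consequences of accepting a long step

Let $G=\|\nabla f(y_k)\|$. Test (2), the Lipschitz property of $\Phi$, and (12) give

$$W(x_k)+h_k^2\Big(\frac{G^2}2-\Gamma G\Big)\le W(y_k)\le\frac{(G+\Gamma)^2}{2(1+\eta)}.$$

When $h_k>1$, this forces $G=O(1)$. Therefore,

$$\|r(y_k)_+\|=O(1),\qquad W(x_k)=O(h_k^2)\qquad\text{at long steps.}\tag{14}$$

We now fix $j$ and suppress it. Let $u_k$, $\bar u_k$ and $\pi_k$ denote the $u_j$-coordinates of $x_k$, $y_k$ and $v_k$. Define the driving force $\varphi_k=-\partial_j\Phi(y_k)$ and the reaction $q_k=\Lambda\alpha\sum_ir_{i1}(y_k)_+$. Both are nonnegative, and

$$\begin{aligned}\bar u_k&=u_{k-1}+h_kb_k\pi_{k-1},\\ \pi_k&=b_k\pi_{k-1}+h_k(\varphi_k-q_k),\\ u_k&=u_{k-1}+h_k\pi_k=\bar u_k+h_k^2(\varphi_k-q_k).\end{aligned}\tag{15}$$

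Let $Z_k$ be the largest of $0$ and all $u_s,\bar u_s$ with $1\le s\le k$, and put $Z_k=0$ for $k\le0$. Let $\tau$ be the first $k\le N$ with $Z_k\ge(1-c)K$, or $N$ if there is none. Until the coordinates are combined in Section 3.5, all iteration indices are at most $\tau$.

We claim that a long step can only be taken from a position that was nearly reached $M$ iterations earlier:

$$\bar u_k\le Z_{k-M}+2\sigma\qquad\text{at long steps.}\tag{16}$$

Chain $i$ stays zero as long as all queries satisfy $\bar u_s\le i\sigma$. After that, its support extends by at most one entry per iteration. For $i=\lceil Z_{k-M}/\sigma\rceil<J$, the entry $w_{iM}$ therefore vanishes at $x_{k-2}$ and $x_{k-1}$, and hence at $y_k$. Telescoping and (14) give

$$\eta^{M-1}\alpha(\bar u_k-i\sigma)=\sum_{l=1}^M\eta^{M-l}r_{il}(y_k)\le O(1).$$

Since $\eta^{M-1}\alpha\sigma=N^{1/8-o(1)}\to\infty$, we get $\bar u_k\le(i+1)\sigma$, which proves (16).

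At short steps, (5) gives $\bar u_k\le Z_{k-1}+O(N)$. Thus $\bar u_k\le K$ at every step, and $\varphi_k\ge c$ by (10). At long steps, (14) gives $q_k=O(M^{-1/2})$, so

$$\varphi_k-q_k\ge c/2\qquad\text{at long steps.}\tag{17}$$

Because $|\pi_k|=O(N)$, relations (15) and (17) imply $h_k=O(N)$ and then $u_k\le O(N^2)$.

### 3.3. Backward motion

A method could try to satisfy (16) by moving backward. To bound this motion, let $\omega_k=(-\pi_k)_+$, and let $I_k$ be the value at $v_k$ of the linear functional $\alpha\sum_{i,l}\eta^{l-1}w_{il}$. The forces within each chain telescope, so

$$I_k=b_kI_{k-1}+h_kq_k\ge0,\qquad I_k^2\le2\|v_k\|^2/M.$$

Adding this recursion to that of $\pi_k$ shows that $\pi_k+I_k\ge0$, so $\omega_k\le I_k$. By (5),

$$\sum_kh_kq_kI_k\le\sum_k(I_k^2-b_k^2I_{k-1}^2)=I_\tau^2+\sum_k(1-b_k^2)I_{k-1}^2=O(N^2/M).$$

Multiplying the recursion for $\pi_k$ by $-\omega_k$ yields

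$$\omega_k(\omega_k-\omega_{k-1})+ch_k\omega_k\le h_kq_kI_k.$$

The first term equals $\frac12(\omega_k^2-\omega_{k-1}^2)+\frac12(\omega_k-\omega_{k-1})^2$. Summing, we obtain

$$\sum_kh_k\omega_k+\sum_k(\omega_k-\omega_{k-1})^2=O(N^2/M).\tag{18}$$

In particular, $\sum_kh_k(\pi_k)_+=u_\tau+\sum_kh_k\omega_k=O(N^2)$. At a long step, (15) and (17) give

$$\frac c2h_k^2\le h_k(\pi_k+\omega_{k-1})\le h_k(\pi_k)_++\frac c4h_k^2+\frac1c(\omega_k-\omega_{k-1})^2.$$

Summing, and using $h_k\le1$ at short steps, we find that

$$\sum_kh_k^2=O(N^2).\tag{19}$$

The Cauchy–Schwarz inequality, (18) and (19) now bound the total backward motion:

$$V:=\sum_kh_k(\omega_k+\omega_{k-1})=O(N^2M^{-1/2}).\tag{20}$$

By (15), $\bar u_k\ge-V$ at every step.

### 3.4. Progress made by long steps

Let $\lambda_k=\min(Z_k,K)-Z_{k-1}$. We aim to show that

$$\sum_{k\text{ long}}\lambda_k=O(N^2M^{-1/3}).\tag{21}$$

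Call a long step a *jump* if $\lambda_k>8\sigma$. The other long steps contribute at most $8\sigma N=8N^{7/4}$.

At a jump, (16) implies that $u_k\ge Z_{k-1}+\lambda_k$, and that every chain with $i\sigma\ge Z_{k-1}+2\sigma$ is still zero at $x_k$. At least $\lambda_k/(2\sigma)-3\ge\lambda_k/(8\sigma)$ of these chains satisfy $i\sigma\le Z_{k-1}+\lambda_k/2$. Each of them has $r_{i1}(x_k)\ge\alpha\lambda_k/2$. Hence $W(x_k)\ge\alpha^2\lambda_k^3/(64\sigma)$. Since $\sigma/\alpha^2=O(MN^2)$, (14) and (19) give

$$\sum_{k\text{ jump}}\lambda_k^3=O(MN^4).$$

At most $N/M+1$ jumps are followed by no other jump within $M-1$ iterations. By Hölder's inequality, these contribute at most

$$(N/M+1)^{2/3}\,O(MN^4)^{1/3}=O(N^2M^{-1/3}).$$

For any other jump $k$, the next jump $k'$ satisfies $k'-M\le k-1$. Applying (16) at $k'$ gives $\bar u_{k'}\le Z_{k-1}+2\sigma$, so

$$\lambda_k-2\sigma\le u_k-\bar u_{k'}\le\sum_{s=k+1}^{k'}h_s(\omega_s+\omega_{s-1}).$$

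These ranges of summation are disjoint. Such jumps therefore contribute at most $2\sigma N+V$, and (21) follows.

### 3.5. Progress made by short steps

Suppose that $\varphi_s\le g$ for all $s<k$, and write $P_s=(\pi_s)_+$. For $s<k$, (15) gives $P_s^2\le P_{s-1}P_s+gh_sP_s$, and hence $P_s^2-P_{s-1}^2\le2gh_sP_s$. Summing yields

$$P_s^2\le2g(Z_s+V).$$

Set $Y_s=(\min(Z_s,K)+N^2M^{-1/3})^{1/2}$, so that $Y_s-Y_{s-1}\le\lambda_s/(2Y_{s-1})$. By (20), $V\le N^2M^{-1/3}$. At a short step $s\le k$, we thus have

$$\lambda_s\le h_sP_{s-1}+\Gamma\le h_s\sqrt{2g}\,Y_{s-1}+\Gamma.$$

Using (21) for the long steps, together with $Y_{s-1}\ge NM^{-1/6}$, we obtain

$$Y_k-Y_s\le\sqrt{g/2}\,(H_k-H_s)+o(N),\qquad0\le s\le k.\tag{22}$$

We now restore the index $j$ and put $\tau_0=0$. Call coordinate $j$ *completed* if $Z^{(j)}_{\tau_j}\ge(1-c)K_j$. For $j\ge2$ and $s<k:=\min(\tau_{j-1},\tau_j)$,

$$g_{j-1}\big(D_{j-1}-\bar u^{(j-1)}_s\big)>(a_j+cd_{j-1})A^2,\qquad g_j\big(D_j-\bar u_s^{(j)}\big)\le a_jA^2+o(N^2).$$

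Hence $\varphi_s^{(j)}\le c$ by (11), and (22) gives $Y_k^{(j)}\le N\sqrt{c/2}+o(N)$.

If $j$ is completed, then $Y^{(j)}_{\tau_j}\ge\sqrt{(1-c)K_j}$. The terms in (9) are positive, so this forces $\tau_{j-1}<\tau_j$, and $j-1$ is completed too.

Suppose that coordinate $m$ is completed, so that all coordinates are. Applying (22) between $\tau_{j-1}$ and $\tau_j$, with $g=g_j+c$, shows that $H_{\tau_j}-H_{\tau_{j-1}}$ is at least the $j$-th term of (9) minus $o(N)$. Summing over $j$ contradicts $H_N\le\mu N$.

Consequently $u_k^{(m)}<K_m$ for all $k\le N$, and

$$f(x_k)\ge g_m(D_m-K_m)-O(1)=A^2-O(1).$$

Combining this with (13), we arrive at

$$\min_{k\le N}f(x_k)-f^*\ge\Big(\frac{2S}{(1+\eta)^2}-o(1)\Big)\frac{R^2}{(\mu N)^2}.$$

As $\eta\to0$, both $S$ and the Lipschitz bound tend to $1$. The dimension is $m(1+JM)=N^{5/4+o(1)}$. This proves Theorem 1. ∎

## 4. WORST-CASE ANALYSIS OF THE ROBUST ALGORITHM

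### 4.1. The exact constant

Backtracking changes an estimate only by powers of $\gamma_u$. On every problem, therefore,

$$\log_{\gamma_u}(L_k/L_f)\equiv\theta-k\rho\pmod1.\tag{23}$$

Every trial value of at least $L_f$ is accepted. By induction, either $L_k=\gamma_d^kL_0$ or $L_k<\gamma_uL_f$. The latter thus holds beyond an index that does not depend on the problem, and (23) then gives $L_k\le L_f\gamma_u^{\{\theta-k\rho\}}$. As in [5], summing the first inequality of (7) yields

$$\sqrt{T_N}\ge\frac{(\mu(\theta)-o(1))N}{2\sqrt{L_f}}.$$

By (3), $\limsup N^2E_N\le2/\mu(\theta)^2$.

For the converse, note that multiplying $F$ and $L_0$ by the same constant leaves the iterates unchanged. We may thus assume that $L_f=1+\delta$. Put $\theta_\delta=\theta+\log_{\gamma_u}(1+\delta)$. By (23), every short step has $L_k\ge\gamma_u^{\{\theta_\delta-k\rho\}}$. For large $N$, on every problem,

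$$H_N\le\mu_\delta N,\qquad\mu_\delta:=\mu(\theta_\delta)+\delta.\tag{24}$$

Theorem 1 now gives $\liminf N^2E_N\ge(2-\delta)/((1+\delta)\mu_\delta^2)$, using only unconstrained problems with $\Psi=0$. Letting $\delta\downarrow0$ proves Theorem 2. ∎

For irrational $\rho$, the constant depends on neither $\gamma_d$ nor $L_0$:

$$\lim_{N\to\infty}N^2E_N=\frac{(\ln\gamma_u)^2}{2(1-\gamma_u^{-1/2})^2}.\tag{25}$$

This case includes the values $\gamma_u=2$, $\gamma_d=0.9$ used in [2]. Table 2 evaluates (25). By contrast, when $\rho$ is an integer, the constant is $2\gamma_u^{\{\theta\}}$, which approaches $2\gamma_u$ for an unfavorable $L_0$.

**Table 2.** Published and exact constants, for irrational $\rho$

| $\gamma_u$ | 1.1 | 2 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| Guarantee in [2] | 2.2 | 4 | 8 | 20 | 200 |
| Exact value (25) | 2.10 | 2.80 | 3.84 | 5.67 | 13.09 |

### 4.2. Linear programs

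To prove Theorem 3, we keep the normalization behind (24). Constants may now depend on $\delta$ and the search parameters. Take one coordinate $u$, set $D=(\mu_\delta N)^2/4$, and define $\sigma,J,M,\alpha$ as in Table 1. We use chains of length one and $\Lambda=1+\delta/2$:

$$r_i=\alpha(u-i\sigma)-w_i,\qquad f=D-u+\frac\Lambda2\|r_+\|^2,\qquad Q=\{r\le0,\ u\le D\}.$$

The gradient is constant on $Q$ and has Lipschitz constant $\Lambda(1+1/M)\le1+\delta$. We start at $x_0=0$. The minimizer $(D,\alpha D\mathbf 1)$ has $F^*=0$ and $R^2=(1+1/M)D^2$.

We first run the algorithm without the constraint $u\le D$, and later check that no trial reaches it. Let $B=[\alpha\mathbf1,\,-\mathrm{Id}]$, and let $e$ be the unit vector along $u$. The optimality conditions of the projection read

$$x_k=y_k+h_k^2(e-B^\top\xi_k),\qquad\xi_k=\Lambda r(y_k)_++\nu_k,\qquad\nu_k\ge0,\quad\langle\nu_k,r(x_k)\rangle=0.$$

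Thus (15) holds with $\varphi_k=1$ and $q_k=\alpha\mathbf1^\top\xi_k$. We define $Z_k$ as before and consider the indices $k\le N$ with $Z_{k-1}<D$.

*Long steps.* At a long step, drop the index $k$, and write $d=y-x$ and $r=r(y)$. Then $Bd\ge h^2(\xi-\alpha\mathbf1)$ componentwise. If $\nu_i>0$, then $r_i=(Bd)_i$, which forces $\nu_i\le\alpha$. Therefore,

$$\|d\|^2/h^2=\langle\xi,Bd\rangle+h^2(1-q)\le\Lambda\langle r_+,Bd\rangle+\|r_+\|+h^2.$$

Test (2) says that $2\Lambda\langle r_+,Bd\rangle-\Lambda\|r_+\|^2\le\|d\|^2/h^2$. We also have $\langle r_+,Bd\rangle\ge h^2(\Lambda\|r_+\|^2-\|r_+\|)$. Since $h>1$, these three inequalities give

$$\Lambda(\Lambda-1)\|r_+\|^2\le(\Lambda+1)\|r_+\|+1.$$

Hence $\|r_+\|=O(1)$ and $q<1$.

Take the first $i$ with $i\sigma>Z_{k-1}$. By induction, $w_i$ has stayed zero: its residual was negative at each earlier query, and also at the resulting iterate, where $w_i\ge0$, so its multiplier vanished. Since $\alpha\sigma\to\infty$, we conclude that

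$$\bar u_k\le Z_{k-1}+2\sigma\qquad\text{at long steps.}\tag{26}$$

*Momentum.* The functional $U(x)=u+\alpha\mathbf1^\top w$ vanishes on the range of $B^\top$, so $U(z_k)=T_k$. By (6) and $w\ge0$,

$$u_k\le U(x_k)=\frac{T_k}2+\frac1{2T_k}\sum_{s\le k}t_s^2\le T_k.\tag{27}$$

By (5), $\|v_k\|^2\le2u_k\le2T_k$. The quantity $I_k=U(v_k)-\pi_k$ again obeys $I_k=b_kI_{k-1}+h_kq_k$, so

$$h_kq_k\le I_k\le\sqrt{2T_k/M}.$$

For $k\ge2$, we have $h_k^2\le h_{k-1}^2/\gamma_d\le T_{k-1}/\gamma_d$. Hence (7) gives $T_k\le\kappa T_{k-1}$, where $\kappa=(1+\gamma_d^{-1/2})^2$. Also, $T_1=O(1)$.

Whenever $T_k\ge2T_1$, it follows that $\max_{s\le k}t_s\le(1-1/\kappa)T_k$. Then (27) gives $U(x_{k-1})\le(1-1/(2\kappa))T_k$. As $v_k=(z_k-x_{k-1})/\sqrt{T_k}$, we obtain

$$\pi_k\ge\frac{\sqrt{T_k}}{2\kappa}-I_k\ge\frac{\sqrt{T_k}}{4\kappa}.$$

So $u_k$ increases once $T_k\ge2T_1$, and it lies in $[0,2T_1]$ before that. Moreover, $\bar u_k\le u_k+I_k$ at short steps and $\bar u_k\le u_k$ at long ones. Thus

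$$Z_k\le u_k+2T_1+\sqrt{2T_k/M}.$$

If step $k$ is long and $T_{k-1}\ge2T_1$, then $b_k\ge\kappa^{-3/2}$, and (26) yields

$$\frac{\sqrt{T_{k-1}}}{4\kappa^{5/2}}\le\bar u_k-u_{k-1}\le2\sigma+2T_1+\sqrt{2T_{k-1}/M}.$$

Every long step therefore has $T_k\le C\sigma^2$, for a constant $C\ge1$.

*The error.* By (7), the values $h_k$ of all long steps sum to $O(\sigma)$. Once $T_k>C\sigma^2$, all steps are short and increase $\sqrt{T_k}$ by at most $h_k/2+1/(2\sigma)$. Hence (24) gives $T_k\le D+o(N^2)$. Since $\sum_{s\le k}t_s^2/T_k\le\sum_{s\le k}h_s^2=O(\sigma^2)$, (27) gives

$$u_k\le D/2+o(N^2).$$

Every trial at iteration $k$, accepted or not, has $h\le h_{k-1}/\sqrt{\gamma_d}=O(\sigma)$. Both of its points thus have $u$-coordinate at most $u_{k-1}+h\|v_{k-1}\|+h^2<D$. By induction, $Z_k<D$ for all $k\le N$, and restoring the constraint $u\le D$ changes no trial. Finally,

$$\frac{F(x_N)-F^*}{R^2}\ge\frac{1-o(1)}{2D}=\frac{2-o(1)}{(\mu_\delta N)^2}.$$

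Letting $\delta\downarrow0$ proves the first claim of Theorem 3.

For the second claim, we use three facts from [3, Section 4]. AMGS evaluates gradients only in $Q$. Its test passes whenever the gradients at $y$ and $p_L(y)$ coincide. Its error is at most $R^2/(2\mathcal A_N)$, where the accumulated weight $\mathcal A_N$ is at least $2/L$ for the last accepted estimate $L$. When $\nabla f$ is constant on $Q$, no trial is rejected, so $L=L_0\gamma_d^{N-1}$ and the claim follows. ∎

## 5. CONCLUSION

For damped extrapolation with FISTA's descent test, no line search lowers the asymptotic worst-case constant below $2$. The robust algorithm has constant exactly $2/\mu(\theta)^2$. For irrational $\rho$, this grows as $(\ln\gamma_u)^2/2$ rather than $2\gamma_u$, and it tends to $2$ as $\gamma_u\to1$. The same constant occurs on objectives that are affine on the feasible set, where AMGS converges geometrically.

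Our examples depend on $N$, their dimension grows with it, and the error terms decay very slowly. Theorem 1 does not cover other acceptance tests or momentum outside the range in (4).
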